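# How Robust Is Imitation from One Trajectory? A Cube-root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning seeks a good policy from demonstrations alone. Xu, Li, Yu and Luo (2022) proved that one demonstration gives an $O(1)$ imitation gap, for any horizon $H$ and any number of states $S$, when every wrong action leads to bad states that can never be left. They suggested that these properties need only hold up to a small probability. This raises two questions: how small must that probability be, and what happens when it is larger? We study both questions for all algorithms, with known transitions. Suppose that a wrong action or a bad state leads to a good state with probability at most $\varepsilon$, and that the expert mixes in a fixed number $\tau\ge2$ of steps. We prove that the minimax gap from one trajectory is bounded uniformly in $H$ and $S$ **if and only if $\varepsilon=O(S^{-1/3})$**. Above this threshold the gap is still horizon-free, but it grows polynomially with $S$. With $N$ trajectories, and up to logarithmic terms and factors, it is $\min\{H,\sqrt{\varepsilon^3S}/N\}$ for $\tau=2$, and $\min\{H,S^{1-1/\tau}/N\}$ for small constant $\varepsilon$. Adversarial imitation with the total variation distance is far less robust: it can lose a constant fraction of the return once $\varepsilon$ is of order $1/S$. The lower bounds turn product codes into MDPs. The upper bounds use a counting argument and an entropy contraction that runs backward in time.

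## 1 Introduction

In imitation learning, a learner observes expert trajectories and tries to match the expert's return. Behavioral cloning copies the demonstrated actions, and its errors can compound over the horizon (Ross and Bagnell, 2010). Adversarial imitation learning (AIL) matches state-action distributions instead, and often succeeds on locomotion tasks with very few trajectories (Ho and Ermon, 2016).

Xu et al. (2022) explained this through MDPs with *reachable bad absorbing states* (RBAS). In these MDPs the expert stays among the good states, every other action falls into the bad states, and there is no way back. They proved that AIL with the total variation distance (TV-AIL) has imitation gap $O(\min\{1,\sqrt{S/N}\})$. The notable case is $N=1$, where the bound depends on neither $H$ nor $S$.

A real robot may survive a wrong action or get up after a fall. Section 4.4.3 of Xu et al. allows each of these events with a small probability. It proves that TV-AIL still recovers the expert before the last step, in examples with three states and horizon at most three. Such examples cannot show how the tolerable probability scales with $S$, which is the relevant question when $N\ll S$. They also leave open whether another algorithm tolerates more.

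### 1.1 Our Contribution

We study $(\varepsilon,\tau)$-RBAS MDPs (Assumption 1), in which both events have probability at most $\varepsilon$ and the expert mixes in $\tau$ steps. Our first result locates, up to a constant factor, the point at which the one-trajectory guarantee ends.

**Theorem 1 (Informal statement of Corollary 1).** *Fix $\tau\ge2$. Some algorithm achieves an $O(1)$ imitation gap from one trajectory, uniformly in $H$ and $S$, if and only if $\varepsilon=O(S^{-1/3})$.*

Hence no algorithm extends the guarantee of Xu et al. to perturbations of a fixed size, however small. There is nevertheless much room to improve on TV-AIL, whose gap can be $H/4-1$ already at $\varepsilon=12/(S-1)$ (Proposition 3).

Our second result describes the problem above the threshold.

**Theorem 2 (Informal statement of Corollary 2).** *Up to logarithmic terms and factors, the minimax imitation gap is $\min\{H,\sqrt{\varepsilon^3S}/N\}$ for $\tau=2$. For every fixed $\tau\ge2$ and small fixed $\varepsilon$, it is $\min\{H,S^{1-1/\tau}/N\}$.*

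Thus independence of the horizon survives a constant perturbation, while independence of the number of states does not.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

For deterministic experts and known transitions, Rajaraman et al. (2020) proved the upper bound $O(\min\{H\sqrt{S/N},SH^{3/2}/N\})$ and the lower bound $\Omega(\min\{H,SH/N\})$. Rajaraman et al. (2021) proved a lower bound of order $H^{3/2}/N$ that holds with constant probability. Foster et al. (2024) showed that log-loss behavioral cloning over a class $\Pi$ has gap $O(H\log|\Pi|/N)$. Zhou et al. (2026) obtained fast rates in $N$ for a regularized AIL objective. None of these upper bounds gives a nontrivial imitation gap at $N=1$. The two lower bounds use experts that remain in absorbing states and do not mix, so they do not apply to our class.

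The closest work is Xu et al. (2022). Their positive results concern one algorithm, and their lower bound concerns that algorithm on MDPs with no bad states. Swamy et al. (2022) showed that matching empirical moments can force non-expert actions, and Proposition 3 exhibits this effect near an RBAS MDP. Li et al. (2023) studied a related survival effect in offline reinforcement learning.

We use several classical tools. The lower bounds rest on product codes (Elias, 1954), built from Reed–Solomon codes (Reed and Solomon, 1960) or Gilbert–Varshamov codes (Varshamov, 1957). Restricting a codeword to axis-parallel lines is familiar from low-degree testing (Babai et al., 1991). The upper bounds use the second-moment argument of Johnson (1962), teaching sets (Goldman and Kearns, 1995), Occam's razor (Blumer et al., 1987), and the splitting of Markov chains (Athreya and Ney, 1978). To our knowledge, the threshold and the rates are new.

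## 3 Preliminary

### 3.1 Episodic Markov Decision Process

An MDP has a set of $S\ge2$ states, a finite action set $\mathcal A$, an initial distribution $\rho$, transitions $P_1,\dots,P_{H-1}$, and rewards $r_h(s,a)\in[0,1]$. The value of a policy is $V(\pi)=\mathbb E^\pi\sum_{h=1}^Hr_h(s_h,a_h)$. We write $d_h^\pi(s)$ and $d_h^\pi(s,a)$ for its state and state-action distributions at step $h$. Logarithms are natural. The symbols $\lesssim_\tau$ and $\gtrsim_\tau$ hide constants that depend only on $\tau$.

### 3.2 Imitation Learning

The learner knows $\rho$ and $P$ but never observes rewards. It receives $N$ independent trajectories of a deterministic, possibly non-stationary expert $\pi^{\mathrm E}$, and outputs a policy $\hat\pi$. It may randomize. Its *imitation gap* is $V(\pi^{\mathrm E})-\mathbb E[V(\hat\pi)]$.

### 3.3 Adversarial Imitation Learning

Let $\hat d_h$ be the empirical state-action distribution at step $h$. TV-AIL returns a minimizer of $\sum_h\|d_h^\pi-\hat d_h\|_1$ over all stochastic non-stationary policies.

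## 4 A Horizon-free Imitation Gap under Perturbation

### 4.1 $(\varepsilon,\tau)$-RBAS MDPs

**Assumption 1.** There is a set $G$ of good states such that the expert $\pi$, with state distributions $d_h$, satisfies the following.

1. *The expert stays good.* We have $\rho(G)=1$, and $P_h(G\mid s,\pi_h(s))=1$ for $s\in G$.
2. *Survival and recovery are rare.* If $s\notin G$ or $a\ne\pi_h(s)$, then $P_h(G\mid s,a)\le\varepsilon$.
3. *The expert mixes.* For all $s,s'$ and $h\le H-\tau$,
$$\mathbb P^\pi(s_h=s,\ s_{h+\tau}=s')\ge\tfrac12\,d_h(s)\,d_{h+\tau}(s').$$

An RBAS MDP satisfies conditions 1 and 2 with $\varepsilon=0$. Xu et al. also require $\rho$ and every expert transition to have full support on $G$. This requirement reveals $G$ as the support of $\rho$, and it is not stable under perturbation. Condition 3 is a quantitative substitute, namely mixing in separation distance (Aldous and Diaconis, 1987). Their example in which the expert resets to $\rho$ has $\tau=1$.

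Some substitute is needed. Take about $S/3$ equally likely initial states, each with two actions leading to two private tracks, exactly one of which is good. Conditions 1 and 2 can hold with $\varepsilon=0$, yet the learner must guess at every unseen initial state. Its gap is then of order $H$ for $N\ll S$.

Let $\Delta=\Delta(S,H,N;\varepsilon,\tau)$ be the minimax imitation gap over all instances satisfying Assumption 1, with arbitrary finite action sets and rewards. The learner knows $\varepsilon$ and $\tau$ but not $G$. The quantity $\Delta$ is nondecreasing in $\varepsilon$ and $\tau$. It is also nondecreasing in $S$, by adding unreachable bad states.

### 4.2 Main Results

Given the dynamics, call $\theta=(G,\pi)$ a *candidate* if it satisfies Assumption 1. A piece of a trajectory is *compatible* with $\theta$ if it has positive probability under $\pi$. One MDP can have exponentially many candidates. However, any disagreement between two of them soon becomes nearly total.

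**Proposition 1.** *Let $\varepsilon<1$. Suppose that candidates $(G,\pi)$ and $(G',\pi')$ induce different laws of $(s_1,a_1,\dots,s_h,a_h)$. Then $d_t^\pi(G')\le2\tau\varepsilon$ for all $h+\tau+1\le t\le H$.*

This separation leads to two upper bounds. The first is sharp at the threshold, and the second is better far above it.

**Theorem 3.** *If $0<\varepsilon\le1/(128\tau^2)$, then*
$$\Delta\lesssim_\tau 1+\frac{\varepsilon^3S}{N}\cdot\frac{\log S}{\log(1/\varepsilon)}.$$

**Theorem 4.** *If $0<\varepsilon\le1/(128\tau^2)$, then*
$$\Delta\lesssim_\tau\Big(1+\frac{\varepsilon^{2-1/\tau}S^{1-1/\tau}}{N}\Big)\log S.$$

**Remark 1.** Neither bound depends on $H$ or $|\mathcal A|$, and the hidden constants are polynomial in $\tau$. The learned policy reproduces the expert's trajectory law exactly, except on a final stretch of the episode. Both proofs bound the expected length of that stretch. This extends the phenomenon in Proposition 1 of Xu et al., where the stretch is a single step.

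**Remark 2.** The bounds are statistical. Our learners search over all candidates, and we do not claim that they run in polynomial time.

### 4.3 Toward a Counting and Entropy Analysis

By Proposition 1, a fixed wrong candidate is quickly refuted by the data. The difficulty is to refute all of them at once. We divide the episode into blocks of $3\tau$ steps, counted from the end, and examine a short window in each block.

**Counting.** In each window, a candidate falls into one of three cases.

- Its distribution is spread over much more than $\varepsilon S$ states. A Johnson-type bound leaves only $O(1/\varepsilon)$ possibilities for its earlier behavior.
- One observed segment determines its earlier behavior with constant probability.
- Its earlier behavior is determined by a set of $O(\varepsilon^3S)$ good states.

The cube in the last case has three sources. The expert is concentrated on about $\varepsilon S$ states. Covering an $O(\varepsilon)$ share of their mass excludes all rivals. Finally, by conditions 1 and 2, an $O(\varepsilon)$ share of the successors of a state-action pair certifies all of its successors. A learner that prefers candidates with short descriptions then gives Theorem 3.

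**Backward entropy contraction.** About $m=1+\varepsilon^{2-1/\tau}S^{1-1/\tau}$ independent segments from *one* window determine the earlier behavior of a concentrated expert. The data contain only $N$ segments per window. Read forward, each window may bring new uncertainty. Read backward, the unknown prefix only gets shorter, and each block removes a share of order $\min\{1,N/m\}$ of its entropy, down to a logarithmic floor. This gives Theorem 4.

## 5 Beyond the Cube-root Threshold

The hard instances come from error-correcting codes. A state is a position in a grid together with a symbol. The good states form the graph of an unknown codeword, and an action proposes the symbols along one line of the grid. A wrong proposal agrees with the codeword in few places, which gives condition 2. Each demonstrated action reveals only one line.

**Proposition 2.** *Let $\tau\ge2$ and $\varepsilon\le1/(2\tau)$. Suppose that some linear code in $\mathbb F_q^D$ has dimension $k\ge1$ and that each of its nonzero words has at most $\varepsilon D$ zeros. If $S\ge qD^\tau+2$, then*
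$$\Delta\ge\tfrac14\big(\min\{H,\ k^{\tau-1}/N\}-\tau-1\big).$$

Two choices of code give the following bound.

**Theorem 5.** *For every $\tau\ge2$ there is $c_\tau>0$ such that, for $0<\varepsilon\le1/(2\tau)$,*
$$\Delta\ge c_\tau\min\Big\{H,\ \frac1N\max\Big\{\varepsilon S^{1/3},\ \frac{(\varepsilon^{\tau+1}S)^{1-1/\tau}}{\log^{\tau-1}(1/\varepsilon)}\Big\}\Big\}-\tau.$$

**Remark 3.** In the hard instances the reward is $\mathbb 1\{s\in G\}$, so the expert is optimal. Each instance is also within total variation distance $\varepsilon$ of an exact RBAS MDP, in $\rho$ and in every transition. Indeed, mix $\rho$ and the expert transitions with a little of the uniform distribution on $G$, and redirect all other mass entering $G$ to a bad state. Theorem 5 therefore also limits any guarantee that covers such perturbations of the class of Xu et al.

**Corollary 1 (The threshold).** *Fix $\tau\ge2$ and $N\ge1$, and let $0<\varepsilon_S\le1/(128\tau^2)$. Then*
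$$\sup_{S,H}\Delta(S,H,N;\varepsilon_S,\tau)<\infty\iff\sup_S\varepsilon_SS^{1/3}<\infty.$$

Necessity is Theorem 5. For sufficiency, if $\varepsilon\le KS^{-1/3}$ then $\varepsilon^3S\le K^3$ and $\log S\le3\log(K/\varepsilon)$, so Theorem 3 gives a constant. Combining Theorems 4 and 5 with the trivial bounds $0\le\Delta\le H$ gives the rates.

**Corollary 2 (The rates).** *Let $0<\varepsilon\le1/(128\tau^2)$. For $\tau=2$, the quantity $1+\Delta$ is within a factor $O(\log S)$ of*
$$1+\min\{H,\sqrt{\varepsilon^3S}/N\}.$$
*For fixed $\tau\ge2$ and fixed $\varepsilon$, it is within a factor $O(\log S)$ of*
$$1+\min\{H,S^{1-1/\tau}/N\}.$$

Finally, TV-AIL fails long before the threshold, even when the expert mixes in one step.

**Proposition 3.** *If $12N/(S-1)\le\varepsilon\le1$, there is an $(\varepsilon,1)$-RBAS MDP on which every TV-AIL minimizer has gap at least $H/4-1$, for every dataset.*

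**Remark 4.** This example keeps all the assumptions of Xu et al. except that the bad state can be left, and it does not rely on tie-breaking. Take $N=1$, $S$ large and $12/(S-1)\le\varepsilon\le S^{-1/3}$. Then TV-AIL has worst-case gap of order $H$, whereas the minimax gap is $O(1)$.

## 6 Conclusion

For experts with a fixed mixing time $\tau\ge2$, imitation from one trajectory tolerates perturbations of the RBAS structure up to order $S^{-1/3}$, and no further. Beyond that point, a bounded gap requires a number of demonstrations that grows with $S$.

Three questions remain open. First, can a polynomial-time learner reach the threshold? Second, what is the threshold for a bounded action set? Our hard instances have $q^k$ actions. A polynomial number suffices to force any fixed gap just above the threshold, but the instances behind Corollary 2 use exponentially many. Third, for $\tau\ge3$ and $S^{-1/3}\ll\varepsilon\ll1$, our upper and lower bounds do not match, and the correct dependence on $\varepsilon$ is unknown.

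## A Proof of Results in Section 4

Unprimed symbols belong to a candidate $\theta=(G,\pi)$, and primed symbols to a candidate $\theta'=(G',\pi')$.

### A.1 Proof of Proposition 1

Let $\ell\le h$ be the first step at which the two laws differ. Some state $s$ is reached at step $\ell$ by both policies and has $\pi_\ell(s)\ne\pi'_\ell(s)$. Condition 2 for $\theta'$ gives $P_\ell(G'\mid s,\pi_\ell(s))\le\varepsilon<1$. So $\pi$ is outside $G'$ with positive probability at step $\ell+1$. By condition 2 again, the same holds at every later step.

Since $t-\tau\ge\ell+1$, we can choose $u\notin G'$ with $d_{t-\tau}(u)>0$. Condition 3 and a union bound over the first entrance into $G'$ give
$$\tfrac12d_t(G')\le\mathbb P^\pi(s_t\in G'\mid s_{t-\tau}=u)\le\tau\varepsilon.\qquad\blacksquare$$

### A.2 Windows and Useful Properties

For the rest of Appendix A, let $0<\varepsilon\le1/(128\tau^2)$ and set
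$$p=\frac1{64\tau},\qquad\eta=2\tau\varepsilon\le p,\qquad n=128\tau^2\eta S.$$
Conditions 1 and 2 give the following fact directly.

**Fact 1.** *Let $h<H$. Suppose that $P_h(G'\mid s,a)>\varepsilon$, or that $(s,a)$ occurs at step $h$ of a piece of trajectory compatible with $\theta'$. Then $G'$ contains $s$ and the support of $P_h(\cdot\mid s,a)$.*

Put $h_j=H-3\tau j$. The *prefix* $\theta[j]$ is the law of the first $h_j$ state-action pairs under $\pi$. It is trivial if $h_j\le0$. Note that $\theta[j]$ determines $\theta[j+1]$.

For $j\ge1$ with $h_j\ge0$, *block $j$* consists of steps $h_j+1,\dots,h_{j-1}$. It contains *window $j$*, which consists of steps $t_j,\dots,t_j+\tau$, where $t_j=h_j+\tau+1$. A *segment* is the restriction of a trajectory to a window, and $\mu_j$ is its law under $\pi$.

Proposition 1 gives
$$\theta[j]\ne\theta'[j]\ \Longrightarrow\ d_t(G')\le\eta\quad\text{for all }t_j\le t\le H.\tag{1}$$
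Two policies with the same $j$-th prefix differ in value by at most $3\tau j$. Hence, if the learner outputs the policy of a candidate $\hat\theta$,
$$V(\pi)-V(\hat\pi)\le3\tau\mathcal L,\qquad\mathcal L:=\#\{j\ge0:\hat\theta[j]\ne\theta[j]\}.\tag{2}$$

**Fact 2.** *Given the trajectory up to step $h_j+1$, the law of the segment in window $j$ is at least $\mu_j/2$ pointwise. The same holds given the trajectory from step $h_{j-1}+1$ onward.*

*Proof.* The two conditioning times are $t_j-\tau$ and $t_j+2\tau$. By the Markov property, the ratio of the conditional law to $\mu_j$ has the form $\mathbb P(s_h=s,s_{h+\tau}=s')/(d_h(s)d_{h+\tau}(s'))$. This is at least $1/2$ by condition 3. $\blacksquare$

Segments of $\theta$ in window $j$ *identify* $\theta[j]$ if every candidate compatible with all of them has $j$-th prefix $\theta[j]$. By (1), it suffices that compatibility with $\theta'$ forces $d_t(G')>\eta$ at some step of the window.

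### A.3 Three Lemmas on a Single Window

Fix a window $j$ and index its steps by $0,\dots,\tau$. In this subsection, $X_i$ is the state at the $i$-th step, $d_i$ is its law, and $Q_i(s'\mid s)$ is the transition kernel under $\pi$.

Call $\theta$ *diffuse* in this window if $\mathbb P(d_i(X_i)<1/n)>1/(8\tau)$ for some $1\le i\le\tau$. Otherwise call it *concentrated*.

**Lemma 1.** *The diffuse candidates have at most $1/(2\varepsilon)$ distinct $j$-th prefixes.*

*Proof.* Take $K$ candidates with distinct $j$-th prefixes that are diffuse at the same index $i$. Let $u_l$ be the distribution $d_i$ of the $l$-th candidate, restricted to states of mass below $1/n$. Then $\|u_l\|_1\ge1/(8\tau)$ and $\langle u_l,u_l\rangle\le1/n$. By (1), $\langle u_l,u_{l'}\rangle\le\eta/n$ for $l\ne l'$. The Cauchy–Schwarz inequality gives
$$\frac{2\eta K^2}{n}=\frac{K^2}{64\tau^2S}\le\Big\|\sum_lu_l\Big\|_2^2\le\frac{K+\eta K^2}{n}.$$
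Thus $K\le1/\eta$. Summing over the $\tau$ indices proves the claim. $\blacksquare$

For a concentrated candidate, define
$$\kappa(s,s')=\frac{\mathbb P(X_0=s,X_\tau=s')}{d_0(s)d_\tau(s')},\qquad\mathcal E=\{\kappa(X_0,X_\tau)\le2\}\cap\bigcap_{i=1}^\tau\{d_i(X_i)\ge1/n\}.$$
Under $d_0\otimes d_\tau$ the mean of $\kappa$ is one, so $\{\kappa\le2\}$ has product measure at least $1/2$. Since $\kappa\ge1/2$, it has probability at least $1/4$. Therefore
$$\mathbb P(\mathcal E)\ge1/8.\tag{3}$$

A *certificate* for $\theta[j]$ is a set $T\subseteq G$ such that every candidate with $T\subseteq G'$ has $\theta'[j]=\theta[j]$.

**Lemma 2.** *If $\theta$ is concentrated, then at least one of the following holds.*

*(a) One segment drawn from $\mu_j$ identifies $\theta[j]$ with probability at least $p$.*

*(b) There is a certificate for $\theta[j]$ of size at most $2^{16}\tau^5\varepsilon^3S$.*

*Proof.* Call a transition *heavy* if $Q_i(s'\mid s)>\varepsilon$.

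*Case 1: with probability at least $1/16$, $\mathcal E$ holds and all $\tau$ transitions are heavy.* Let $B(s')$ be the set of states at index $0$ from which a path of heavy transitions leads to $s'$ at index $\tau$. Since $\kappa\le2$ on $\mathcal E$, we have $\mathbb E[d_0(B(X_\tau))]\ge1/32$. Hence $d_0(B(X_\tau))>1/64\ge\eta$ with probability at least $1/64$.

A compatible candidate has $X_\tau\in G'$. Applying Fact 1 backward along heavy paths gives $B(X_\tau)\subseteq G'$. So (a) holds.

*Case 2: otherwise.* By (3), there is an index $i<\tau$ for which
$$\mathbb P\big(X_{i+1}\in U(X_i)\big)\ge\frac1{16\tau}=4p,\qquad U(s):=\{s':0<Q_i(s'\mid s)\le\varepsilon,\ d_{i+1}(s')\ge1/n\}.$$
A compatible candidate has $U(X_i)\subseteq G'$. So (a) holds if $\mathbb P(|U(X_i)|>\eta n)\ge p$. Assume that this probability is below $p$.

Start with $T=W=\emptyset$, and repeat the following round while $d_{i+1}(W)\le\eta$. We have
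$$\mathbb P\big(X_{i+1}\in U(X_i)\setminus W,\ |U(X_i)|\le\eta n\big)\ge4p-p-\eta\ge2p.$$
So there is a state $s$ with $d_i(s)>0$ such that $U=U(s)\setminus W$ satisfies $|U|\le\eta n$ and $Q_i(U\mid s)\ge2p$. In particular $\varepsilon|U|\ge2p$. Put
$$\ell=\lfloor\varepsilon|U|/(2p)\rfloor+1\le\varepsilon|U|/p\le|U|.$$
The $\ell$ most likely elements of $U$ under $Q_i(\cdot\mid s)$ have total probability at least $2p\ell/|U|>\varepsilon$. Add them to $T$, and add $U$ to $W$.

The process stops because $W$ grows in each round. We have $T\subseteq G$. By Fact 1, $T\subseteq G'$ implies $W\subseteq G'$. Since $d_{i+1}(W)>\eta$ at the end, (1) shows that $T$ is a certificate.

Every state of $W$ has mass at least $1/n$. So $|W|\le\eta n$ before the last round, and $|W|\le2\eta n$ after it. Hence
$$|T|\le\frac\varepsilon p|W|\le\frac{2\varepsilon\eta n}{p}=2^{16}\tau^5\varepsilon^3S.\qquad\blacksquare$$

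**Lemma 3.** *Let $\Lambda=2n^{1-1/\tau}$ and $m=\lfloor\eta\Lambda/(2p)\rfloor+1$. If $\theta$ is concentrated, then $m$ independent segments from $\mu_j$ identify $\theta[j]$ with probability at least $2p$.*

*Proof.* Let $\lambda_i(s,s')=Q_i(s'\mid s)/d_{i+1}(s')$. The probability of a path is at most the joint probability of its endpoints. Hence, on $\mathcal E$,
$$\prod_{i=0}^{\tau-1}\lambda_i(X_i,X_{i+1})\le\frac{\kappa(X_0,X_\tau)}{\prod_{i=1}^{\tau-1}d_i(X_i)}\le2n^{\tau-1}\le\Lambda^\tau.$$
By (3), some index $i$ has $\mathbb P(\lambda_i(X_i,X_{i+1})\le\Lambda)\ge1/(8\tau)=8p$.

Put $\varphi=(\lambda_i/\Lambda)\mathbb 1\{\lambda_i\le\Lambda\}\in[0,1]$. Let $s^1,\dots,s^m$ be the states at index $i$ of the $m$ segments, and define
$$F=\sum_{s'}d_{i+1}(s')\Big(1-\prod_{l=1}^m\big(1-\varphi(s^l,s')\big)\Big).$$
Only successors of the $s^l$ contribute to $F$. So by Fact 1, every compatible candidate has $d_{i+1}(G')\ge F$. Also $F\le m/\Lambda$, because $\sum_{s'}d_{i+1}(s')\varphi(s,s')\le1/\Lambda$ for each $s$.

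Let $x(s')=\mathbb E[\varphi(s^1,s')]$. Then $x(s')\le1/\Lambda$ and $\sum_{s'}d_{i+1}(s')x(s')\ge8p/\Lambda$. Since $m-1\le\Lambda$, we have $1-(1-x(s'))^m\ge m\,x(s')/2$. Thus $\mathbb E[F]\ge4pm/\Lambda$. Together with $F\le m/\Lambda$, this shows that $F\ge2pm/\Lambda>\eta$ with probability at least $2p$. $\blacksquare$

### A.4 Proof of Theorem 3

Call a candidate *listed at $j$* if it is diffuse in window $j$ or satisfies Lemma 2(b) there. A certificate determines the $j$-th prefix. So, by Lemma 1, the candidates listed at $j$ have at most
$$M=\varepsilon^{-1}(S+1)^{2^{16}\tau^5\varepsilon^3S}$$
distinct $j$-th prefixes. The *rank* of a candidate is the least $j$ at which it is listed, or $\infty$ if there is none. The learner outputs a candidate $\hat\theta$ of least rank among those compatible with all $N$ trajectories. The true candidate $\theta$ is one of them.

By Fact 2, the data can be generated forward in time as follows. For each trajectory and each window $l$, draw in advance a fair coin and a segment from $\mu_l$, all independently. If the coin shows heads, use that segment. Otherwise draw the segment from the residual law. Fill in the other steps from their conditional laws.

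Fix $j\ge1$ with $h_{2j}\ge1$. We bound $\mathbb P(\hat\theta[2j]\ne\theta[2j])$ in two cases.

*The rank of $\theta$ exceeds $j$.* Then Lemma 2(a) holds in each of windows $1,\dots,j$. Each of the $Nj$ pairs of a trajectory and a window independently has heads and an identifying segment with probability at least $p/2$. One success implies $\hat\theta[2j]=\theta[2j]$. The error probability is at most $e^{-pNj/2}$.

*The rank of $\theta$ is at most $j$.* Then so is the rank of $\hat\theta$. Hence $\hat\theta[j]$ lies in a set of at most $jM$ prefixes that does not depend on the data. Fix one of them, with a representative $\theta'$, such that $\theta'[2j]\ne\theta[2j]$.

If $\hat\theta[j]=\theta'[j]$, then every trajectory lies in $G'$ at the steps $t_l$ with $j<l\le2j$. By (1), each segment drawn in advance does so with probability at most $\eta$. By Hoeffding's inequality, at least $Nj/4$ of these $Nj$ coins show heads, except with probability $e^{-Nj/8}$. Conditioning on the coins and taking a union bound, the error probability is at most $e^{-Nj/8}+jM\eta^{Nj/4}$.

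For $j\ge j_0:=8\log M/(N\log(1/\eta))$ we have $M\eta^{Nj/8}\le1$. An error at an index implies an error at every smaller index. Therefore
$$\mathbb E[\mathcal L]\le2+2j_0+2\sum_{j\ge1}\big(e^{-pj/2}+e^{-j/8}+j\eta^{j/8}\big)\le2j_0+O(\tau).$$
Finally, $\eta\le\sqrt\varepsilon$ gives $\log(1/\eta)\ge\frac12\log(1/\varepsilon)$. Substituting $M$ and using (2) proves the theorem. $\blacksquare$

### A.5 Proof of Theorem 4

For $\varepsilon\le S^{-1/3}$ the claim follows from Theorem 3. So assume $\log(1/\varepsilon)\le\log S$.

For fixed dynamics there are finitely many candidates and datasets. By von Neumann's minimax theorem and (2), it suffices to bound the Bayes risk of $\mathcal L$ under an arbitrary prior on $\theta$.

Let $\mathcal D_j$ be the data in block $j$, and let $\operatorname{Ent}$ denote Shannon entropy. Define
$$E_j=\operatorname{Ent}(\theta[j]\mid\mathcal D_1,\dots,\mathcal D_j).$$
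By (1) at $t=H$, the set $G$ determines $\theta[1]$. Hence $E_1\le S\log2$. Take $m$ from Lemma 3 and put
$$R=\lceil2m/N\rceil,\qquad j_1=1+\lceil(2R/p)\log S\rceil.$$
If $h_{j_1}\le0$, then $\mathcal L\le j_1$ for every output, which is within the bound obtained below. Assume otherwise.

**Step (I): the entropy contracts.** Fix $2\le j\le j_1$ and condition on the values of $\mathcal D_1,\dots,\mathcal D_{j-1}$. By the Markov property, the conditional law of $\mathcal D_j$ depends on $\theta$ only through $\theta[j-1]$. For the analysis, let $Z$ consist of $R$ conditionally independent copies of $\mathcal D_j$. Then the mutual information satisfies
$$I(\theta[j-1];Z)\le R\,I(\theta[j-1];\mathcal D_j).\tag{4}$$

Given $\theta$, the variable $Z$ contains $RN\ge2m$ independent segments. By Fact 2, each is drawn from $\mu_j$ with probability $1/2$. So at least $m$ of them are drawn from $\mu_j$ with probability at least $1/2$. If $\theta$ is concentrated in window $j$, Lemma 3 then shows that they identify $\theta[j]$ with probability at least $p$.

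Let $J=\theta[j]$ if $\theta$ is diffuse in window $j$, and $J=\bot$ otherwise. By Lemma 1, $\operatorname{Ent}(J)\le\log(1/\varepsilon)$.

From $(J,Z)$ we can compute a value that is always either $\theta[j]$ or $\bot$. It equals $\theta[j]$ with probability at least $p$, for each value of $\theta[j]$. Further random erasures make this probability exactly $p$, and the result carries $p\operatorname{Ent}(\theta[j])$ nats of information about $\theta[j]$. By data processing and (4),
$$p\operatorname{Ent}(\theta[j])\le\log(1/\varepsilon)+R\,I(\theta[j-1];\mathcal D_j).$$

Now average over $\mathcal D_1,\dots,\mathcal D_{j-1}$. The left side becomes at least $pE_j$. The information term becomes
$$E_{j-1}-\operatorname{Ent}(\theta[j-1]\mid\mathcal D_1,\dots,\mathcal D_j)\le E_{j-1}-E_j,$$
because $\theta[j-1]$ determines $\theta[j]$. With $E_*=\log(1/\varepsilon)/p$, we obtain
$$E_j-E_*\le\frac R{R+p}\,(E_{j-1}-E_*).$$
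Since $R/(R+p)\le e^{-p/(2R)}$, it follows that $E_{j_1}\le E_*+1$.

**Step (II): the remaining rivals are refuted.** Let $\nu$ be the posterior law of $\theta[j_1]$ given $\mathcal D_1,\dots,\mathcal D_{j_1}$. The learner outputs a candidate, compatible with all the data, that maximizes $\nu(\hat\theta[j_1])$.

Condition on $\theta$ and on these blocks, and write $v=\nu(\theta[j_1])$. Then $\hat\theta[j_1]$ is one of the at most $1/v$ prefixes of posterior mass at least $v$. Fix one of them, with a representative $\theta'$, such that $\theta'[j_1+l]\ne\theta[j_1+l]$.

For this prefix to be chosen, all $N$ trajectories must lie in $G'$ at each step $t_j$ with $j_1<j\le j_1+l$. Reveal these blocks backward in time. By (1) and Fact 2, each of the $Nl$ events has conditional probability at most $(1+\eta)/2\le e^{-1/2}$. So the error probability at index $j_1+l$ is at most $\min\{1,e^{-Nl/2}/v\}$. The sum over $l\ge0$ is at most $(2/N)\log(1/v)+4$.

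Since $\mathbb E[\log(1/v)]=E_{j_1}$, we conclude that
$$\mathbb E[\mathcal L]\le j_1+\frac{2(E_*+1)}N+4\lesssim_\tau\Big(1+\frac mN\Big)\log S.$$
Finally, $m\lesssim_\tau1+\varepsilon(\varepsilon S)^{1-1/\tau}$. $\blacksquare$

## B Proof of Results in Section 5

### B.1 Proof of Proposition 2

Let $\mathcal C$ be the code. Its product code $\mathcal C^{\otimes\tau}$ consists of the functions $f:[D]^\tau\to\mathbb F_q$ whose restriction to every axis-parallel line lies in $\mathcal C$. We use two standard facts about product codes (Elias, 1954): dimensions multiply, and so do minimum distances. Thus $\mathcal C^{\otimes\tau}$ has dimension $k^\tau$. Each of its nonzero words is nonzero on a fraction at least $(1-\varepsilon)^\tau\ge1/2$ of the positions.

Put $L=\min\{H,\lceil k^{\tau-1}/N\rceil-1\}$, so that $NLk<k^\tau$. We may assume $L>\tau$, as the claim is otherwise trivial. Let $h^\circ=H-L+1$.

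**The dynamics.** The states are an initial state $o$, an absorbing state $b$, and the pairs $(x,\sigma)\in[D]^\tau\times\mathbb F_q$. The actions are the words $w\in\mathcal C$.

Let $i(h)\in[\tau]$ be congruent to $h$ modulo $\tau$. Write $x^{h,u}$ for $x$ with coordinate $i(h)$ replaced by $u$. To *move from $x$ with $w$* at step $h$ means to draw $u$ uniformly from $[D]$ and go to $(x^{h,u},w(u))$.

- At $(x,\sigma)$, action $w$ moves from $x$ with $w$ if $w(x_{i(h)})=\sigma$. Otherwise it leads to $b$.
- At $o$ in step $h^\circ$, action $w$ moves from a fixed position $x^\circ$ with $w$.
- At $o$ in any other step, the zero word stays at $o$, and all other actions lead to $b$.

**The experts.** For $f\in\mathcal C^{\otimes\tau}$, let
$$G_f=\{o\}\cup\{(x,f(x)):x\in[D]^\tau\}.$$
At $(x,f(x))$ the expert plays the word $u\mapsto f(x^{h,u})$. At $o$ it plays the corresponding word for $x^\circ$ in step $h^\circ$, and the zero word in other steps. The reward is $\mathbb 1\{s\in G_f\}$, so the expert has value $H$.

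Condition 1 is immediate. For condition 2, consider a move with a word other than the restriction of $f$ to the current line. Two distinct words of $\mathcal C$ agree in at most $\varepsilon D$ places, so this move lands in $G_f$ with probability at most $\varepsilon$. The restriction itself leads to $b$ from every bad pair $(x,\sigma)$, and all remaining cases also lead to $b$.

For condition 3, $s_h$ is deterministic when $h\le h^\circ$. When $h>h^\circ$, the next $\tau$ steps resample every coordinate. In both cases $s_h$ and $s_{h+\tau}$ are independent.

**The learner's loss.** Draw $f$ uniformly. The dynamics and the positions visited in the data do not depend on $f$. Given those positions, the data reveal exactly the restrictions of $f$ to at most $NL$ lines. Each line imposes at most $k$ linear constraints. So the posterior of $f$ is uniform on a coset of a subspace of dimension at least $k^\tau-NLk\ge1$.

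Choose a nonzero $g$ in this subspace, as a function of the data. Wherever $g(x)\ne0$, the symbol $f(x)$ is uniform on $\mathbb F_q$ given the data.

Given the data, a rollout of the learned policy is independent of $f$. Draw its resampled coordinates in advance. At each step $h\ge h^\circ+\tau$, the state is either $b$ or has position $x_h$, where $x_h$ is uniform and independent of the data. Hence
$$\mathbb P(s_h\notin G_f)\ge\mathbb P(g(x_h)\ne0)\,(1-1/q)\ge1/4.$$
There are $L-\tau$ such steps, and $L\ge\min\{H,k^{\tau-1}/N\}-1$. So the claimed gap holds on average over $f$, and hence for some $f$. $\blacksquare$

### B.2 Proof of Theorem 5

**The first term.** By monotonicity, it suffices to apply Proposition 2 with $\tau=2$. We may assume $S\ge10$. By Bertrand's postulate, there is a prime $q$ with $S^{1/3}/3\le q\le(S-2)^{1/3}$.

Take the Reed–Solomon code of polynomials of degree at most $\lfloor\varepsilon q\rfloor$, evaluated on $\mathbb F_q$. It has $D=q$ and $k>\varepsilon q$, and each nonzero word has at most $\varepsilon q$ zeros. Proposition 2 gives
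$$\Delta\ge\tfrac14\big(\min\{H,\ \varepsilon S^{1/3}/(3N)\}-3\big).$$

**The second term.** Choose a prime $q\in[8/\varepsilon,16/\varepsilon]$, and put
$$D=\big\lfloor((S-2)/q)^{1/\tau}\big\rfloor,\qquad k=\lfloor\varepsilon D/\log q\rfloor.$$
If $k=0$, then $\varepsilon(\varepsilon S)^{1/\tau}/\log(1/\varepsilon)=O(1)$, and the claim is trivial for small $c_\tau$.

Otherwise, take a uniformly random linear map $\mathbb F_q^k\to\mathbb F_q^D$, and let $z=\lfloor\varepsilon D\rfloor+1$. The image of a fixed nonzero vector has at least $z$ zeros with probability at most
$$\binom Dz q^{-z}\le\Big(\frac e{\varepsilon q}\Big)^z<e^{-\varepsilon D}\le q^{-k}.$$
By a union bound, a code as in Proposition 2 exists with dimension $k$. Since $k\gtrsim_\tau\varepsilon(\varepsilon S)^{1/\tau}/\log(1/\varepsilon)$, that proposition gives the second term. $\blacksquare$

### B.3 Proof of Proposition 3

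The good states are $1,\dots,S-1$, the bad state is $b$, and the actions are $0,\dots,S-1$. The initial distribution $\rho$ is uniform on the good states, and the reward is $\mathbb 1\{s\ne b\}$.

- At a good state, the expert action $0$ draws the next state from $\rho$. All other actions lead to $b$.
- At $b$, an action $a\ge1$ leads to state $a$ with probability $\varepsilon$, and otherwise stays at $b$. Action $0$ stays at $b$.

Assumption 1 holds with $\tau=1$. The gap of a policy is $\Gamma(\pi)=\sum_hd_h^\pi(b)$.

For distributions, $\|d-\hat d\|_1=2-2\sum\min\{d,\hat d\}$. So TV-AIL maximizes
$$\Phi(\pi)=\sum_h\sum_{s\ne b}\min\{d_h^\pi(s,0),\hat d_h(s,0)\}.$$
At most $N$ states are demonstrated at each step. They are reached with probability at most $N/(S-1)$ initially or from a good state, and with probability at most $\varepsilon$ from $b$. Hence
$$\Phi(\pi)\le\frac{HN}{S-1}+\varepsilon\,\Gamma(\pi).$$

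Now consider a policy that repeats a cycle of three steps. In the first step it goes to $b$ or stays there. In the second, say step $h$, it plays an action drawn from $\hat d_{h+1}(\cdot,0)$. In the third it plays $0$. Each complete cycle adds at least $\varepsilon$ to $\Phi$. So every maximizer has $\Phi\ge\varepsilon\lfloor H/3\rfloor$, and therefore
$$\Gamma(\pi)\ge\lfloor H/3\rfloor-\frac{HN}{\varepsilon(S-1)}\ge\frac H4-1.\qquad\blacksquare$$
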